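\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal{H}_\alpha}
\newcommand{\cL}{\mathcal{L}_d}
\newcommand{\Rf}{R_{\mathrm{free}}}
\newcommand{\Ru}{R_{\mathrm{unif}}}
\newcommand{\Rp}{R_{\mathrm{pred}}}
\newtheorem{result}{Result}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Limits of Predictive Subsampling:\\ Minimax Rates for Low-Rank and Smooth Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive subsampling (Kumar, Tang and Sengupta, 2026) estimates the edge probabilities of a network on $n$ vertices from the edges that touch $m$ sampled vertices, called anchors. It fits a model to the anchor subgraph and then places each remaining vertex separately. We determine how much accuracy any method can obtain from these edges, and how much this predictive scheme loses. We consider kernel models with independent uniform latent positions in $[0,1]^r$ and known sparsity $\rho$, take $m\le n/2$ large with $m\rho\ge2$, and measure mean squared error relative to $\rho^2$. For kernels of rank at most $d$ and $m\rho\ge\log m$, the minimax rate is $\min\{1,d/(m\rho)\}$, so the Frobenius rate of Kumar et al.\ cannot be improved. For $\alpha$-H\"older kernels and uniformly sampled anchors, it is
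\[
m^{-2\alpha/r}+(nm\rho)^{-\alpha/(\alpha+r)}+\frac{\log(m\rho)}{m\rho}.
\]
When $m\ge\log n$, no rule for choosing anchors improves this rate, even if it inspects the whole network. The best predictive method achieves the same expression with $n$ replaced by $m$, which can be polynomially larger when $\alpha<r$. Finally, for each $\epsilon>0$ and $n$ above a sufficiently large power of $m$, we attain the minimax rate within a factor $m^\epsilon$ in time $n\cdot\mathrm{poly}(m)$.
\end{abstract}

{\small\noindent\textbf{Keywords:} Minimax lower bound; Graphon estimation; Out-of-sample extension; Egocentric sampling; Generalized random dot product graph.}

\section{Introduction}\label{sec:intro}

Large networks are often analyzed through a small part of their adjacency matrix. \citet{kumar2026} proposed an especially simple scheme of this kind, called \texttt{PredSub}. It samples $m$ of the $n$ vertices, computes the spectral embedding of their subgraph, and positions every other vertex from its edges to the sample. We call the sampled vertices \emph{anchors}. Suppose that the probability matrix $P$ has fixed rank, bounded condition number, and entries of order $\rho$. Under mild lower bounds on $m$, their Corollary~1 gives
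\begin{equation}\label{eq:kts}
\frac{\|\hat P-P\|_F^2}{n^2\rho^2}=\mathcal O_p\Big(\frac1{m\rho}\Big).
\end{equation}
They point out that other sampling techniques may be used, and they propose extending the scheme to more general network models.

There are three things that one could change in order to do better. The spectral embedding could be replaced by another fit. The vertices outside the sample could share information instead of being placed one at a time. The anchors could be chosen more carefully. An upper bound such as \eqref{eq:kts} does not tell us which of these changes matters.

We answer this question, up to constant factors, for low-rank and for smooth kernel models. Throughout, the latent positions are independent and uniform on $[0,1]^r$, the sparsity $\rho$ is known, $m\le n/2$ is large, and $m\rho\ge 2$. We call a method \emph{predictive} if its anchors are uniform and it estimates $P_{ij}$ from the anchor subgraph and the anchor edges of $i$ and $j$ alone.

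For kernels of rank at most $d$ and $m\rho\ge\log m$, the minimax rate is $\min\{1,d/(m\rho)\}$, however the anchors are chosen. A predictive method attains it without any condition on the eigenvalues. Thus none of the three changes improves \eqref{eq:kts}. For smooth kernels, the first two changes can each gain a power of $m$, while the third gains nothing when $m\ge\log n$. Table~\ref{tab:rates} gives the rates.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Worst-case risk & Example\\
\midrule
\texttt{PredSub}, any embedding dimension & $\gtrsim(m\rho)^{-2\alpha/(2\alpha+r)}$ & $\gtrsim m^{-1/2}$\\[3pt]
Best predictive method & $(m^2\rho)^{-\alpha/(\alpha+r)}+\frac{\log(m\rho)}{m\rho}$ & $m^{-2/3}$\\[3pt]
Best method, uniform anchors & $m^{-2\alpha/r}+(nm\rho)^{-\alpha/(\alpha+r)}+\frac{\log(m\rho)}{m\rho}$ & $(\log m)/m$\\[3pt]
Best method, best anchors & as in the previous row & $(\log m)/m$\\
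\bottomrule
\end{tabular}
\caption{Rates for $\alpha$-H\"older kernels. The first row assumes $m\rho\ge\log m$ and the last assumes $m\ge\log n$. The example has $\alpha=1$, $r=2$, $\rho=1$ and $n\ge m^2$.}
\label{tab:rates}
\end{table}

The main difficulty is to show that the lower bounds are attained. The block of $P$ between two non-anchors is never observed, so fitting the observed entries well does not by itself control the error. We prove that any estimate of the observed part of $P$ can be extended to the missing block by a convex program, at the cost of a constant factor and an explicit extrapolation term. We also show that the gains are compatible with a running time linear in $n$. If $n$ exceeds a large power of $m$, as it does for the polylogarithmic subsamples of \citet{kumar2026}, then $n\cdot\mathrm{poly}(m)$ operations suffice to come within a factor $m^\epsilon$ of the minimax rate.

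The closest earlier results concern other observation patterns. \citet{gao2015} and \citet{klopp2017} found the minimax rates for fully observed H\"older graphons with $r=1$. \citet{gao2016} and \citet{donier2023} treated rectangular matrices and entries missing at random. The last two terms of our rate are the analogues of theirs, and our constructions for these terms adapt their ideas. \citet{xu2018} obtained the exponent $2\alpha/(2\alpha+r)$ as an upper bound for singular value thresholding. \citet{luo2024} gave low-degree evidence that the full-network minimax rate cannot be reached in polynomial time, and \citet{yan2023} proved full-network lower bounds for generalized random dot product graphs.

Our observation pattern is also known as egocentric sampling \citep{wu2018,chan2023} and as structured matrix completion \citep{cai2016}, and it underlies out-of-sample embedding \citep{levin2021}. That work relies on exact or approximate low rank. To our knowledge, minimax rates for smooth kernels under this pattern were not known, nor were lower bounds for the class of predictive methods.

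Section~\ref{sec:method} defines the models and procedures, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. The Appendix contains the proofs.

\section{Methodology}\label{sec:method}

\subsection{Notations}

For a matrix $M$, we write $\|M\|$ for its spectral norm, $\|M\|_F$ for its Frobenius norm, and $\sigma_l(M)$ for its $l$th largest singular value. We write $|M|^2$ for the \emph{average} of its squared entries, and $M_{IJ}$ for the submatrix with rows $I$ and columns $J$. The identity matrix is $\Id$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the parameters $\alpha,r,L$ below, as do the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$.

\subsection{Statistical framework}

Let $\xi_1,\dots,\xi_n$ be independent, unobserved, and uniform on $\Omega=[0,1]^r$. A \emph{kernel} is a symmetric measurable function $f:\Omega^2\to[0,1]$. For a known $\rho\in(0,1]$, put
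\[
F_{ij}=f(\xi_i,\xi_j),\qquad P=\rho F.
\]
The adjacency matrix $A$ is symmetric with zero diagonal. Given $\xi$, its entries $A_{ij}$ with $i<j$ are independent $\mathrm{Bernoulli}(P_{ij})$ variables. We study two classes.
\begin{itemize}
\item $\cL$ consists of the kernels $f(x,y)=\sum_{a=1}^d u_a(x)v_a(y)$ with $u_a,v_a\in L^2(\Omega)$. These give generalized random dot product graphs of dimension at most $d$.
\item $\cH$ is the H\"older class of order $\alpha>0$ and radius $L>0$. With $\underline\alpha=\lceil\alpha\rceil-1$, its kernels have partial derivatives of orders $1,\dots,\underline\alpha$ bounded by $L$, and those of order $\underline\alpha$ are $(\alpha-\underline\alpha)$-H\"older with constant $L$.
\end{itemize}

A \emph{procedure} selects a set $S$ of $m$ anchors and computes $\hat P$ from $S$ and the columns of $A$ indexed by $S$. It may use independent randomness and may know the class. Its risk is
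\[
R(\hat P,f)=\frac{1}{\rho^2\binom n2}\sum_{i<j}\E(\hat P_{ij}-P_{ij})^2 .
\]
We distinguish three nested families.
\begin{enumerate}
\item \textbf{Free procedures:} $S$ may be any function of the entire matrix $A$. This covers sampling by degree and sequential sampling.
\item \textbf{Uniform procedures:} $S$ is uniform and independent of $(\xi,A)$.
\item \textbf{Predictive procedures:} $S$ is as in the uniform case, and $\hat P_{ij}$ depends on $A$ only through $A_{S\cup\{i,j\},S}$.
\end{enumerate}
For a class $\mathcal F$, we denote the corresponding values of $\inf\sup_{f\in\mathcal F}R(\hat P,f)$ by
\[
\Rf(\mathcal F)\le\Ru(\mathcal F)\le\Rp(\mathcal F).
\]

\texttt{PredSub} is predictive. If $U$ and $\Lambda$ hold the $\hat d$ eigenpairs of $A_{SS}$ of largest modulus, then its estimate for $i,j\notin S$ is
\begin{equation}\label{eq:predsub}
\hat P_{ij}=A_{iS}\,U\Lambda^{-1}U^\top A_{jS}^\top .
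\end{equation}
It remains predictive if its fitting and placement steps are replaced by arbitrary functions of the same inputs.

\subsection{Estimation with \texttt{PoolSub}}

Our estimator, \texttt{PoolSub}, pools vertices outside the sample before predicting. Let $q=\lfloor m/4\rfloor$ throughout. Take four disjoint vertex sets: $I_0,J_0\subset S$ of size $q$, and $I,J$ of size $N\ge q$. We estimate the block $F_{IJ}$ in three steps.
\begin{enumerate}
\item \textbf{Denoising:} Estimate the three blocks $F_{IJ_0}$, $F_{I_0J_0}$ and $F_{I_0J}$, whose edges are observed.
\item \textbf{Weighting:} On the columns $J_0$, express the rows in $I$ as linear combinations of the rows in $I_0$, subject to a bound on the spectral norm of the weight matrix.
\item \textbf{Transfer:} Apply the same weights on the columns $J$.
\end{enumerate}

A \emph{denoiser} is a map from an $(N+q)\times q$ block of $A$, with disjoint row and column sets, to an estimate $\hat F$ of that block of $F$ with entries in $[0,1]$. Its \emph{error} is $\E|\hat F-F|^2$ on the block. We always permute the rows uniformly at random before applying a denoiser and restore their order afterwards. By exchangeability, every row then has the same expected error.

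\begin{algorithm}[ht]
\caption{\texttt{PoolSub}}\label{alg:pool}
\begin{algorithmic}[1]
\Require Sets $I,J,I_0,J_0$ and a denoiser
\Ensure Estimate $\hat F_{IJ}$
\State Denoise $A_{I\cup I_0,J_0}$ to obtain $\hat F_{IJ_0}$ and $\hat F_{I_0J_0}$
\State Denoise $A_{J\cup J_0,I_0}$ and transpose its rows in $J$ to obtain $\hat F_{I_0J}$
\State Find $\hat W$ minimizing $|\hat F_{IJ_0}-W\hat F_{I_0J_0}|^2$, to additive accuracy $1/q$, over
\Statex \qquad $\mathcal W=\{W\in\R^{N\times q}:\|W\|\le4\sqrt{N/q}\}$
\State Output $\hat F_{IJ}=\hat W\hat F_{I_0J}$
\end{algorithmic}
\end{algorithm}

\begin{remark}\textbf{Role of the constraint.}
Fitting weights on one set of columns and using them on another is the idea of synthetic controls \citep{abadie2010}. Our constraint couples the weights of different vertices. It prevents denoising errors from being amplified, and it guarantees that weights which fit $J_0$ also fit $J$. This is why no lower bound on an eigenvalue is needed.
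\end{remark}

\subsection{Polynomial-time denoising}

The sharp rate over $\cH$ uses an exhaustive least squares denoiser. When there are many more rows than columns, Algorithm~\ref{alg:filter} is a polynomial-time substitute. It repeatedly discards pairs of dissimilar rows and then averages over neighbors, as in \citet{zhang2017}. Comparing two samples by projecting a tensor power of their difference onto a small subspace is an idea of \citet{liu2022}. Higher moments were used earlier to separate mixtures by \citet{diakonikolas2018}, \citet{hopkins2018} and \citet{kothari2018}. Our noise is sparse and its variance depends on the unknown mean, so we give a direct analysis.

Partition $\Omega$ into $K\lesssim q^{r/\min(\alpha,1)}$ equal cubes, so small that $|f(x,y)-f(x',y)|\le1/q$ whenever $f\in\cH$ and $x,x'$ share a cube. Let $b=\lceil r/\min(\alpha,1)\rceil+1$, so that $K\le q^b$ for large $q$. Given $\epsilon\in(0,1]$, set
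\begin{equation}\label{eq:params}
k=\lceil4b/\epsilon\rceil,\qquad t=k^2,\qquad g=\lfloor q/(3t^2)\rfloor,\qquad h=2^tK^2q^k .
\end{equation}

\begin{algorithm}[ht]
\caption{Denoising by tensor filtering}\label{alg:filter}
\begin{algorithmic}[1]
\Require A $\nu\times q$ block of $A$ and the parameters \eqref{eq:params}
\Ensure Estimate $\hat F$ of the same block of $F$
\State Split the columns into a training half and a target half
\State Let $\mathcal P$ be the set of ordered pairs of distinct rows
\For{each of $t$ rounds}
\State Take disjoint groups $\Gamma_1,\dots,\Gamma_t$ of $g$ unused training columns each
\State For $e=(u,u')$, let $T_e=\bigotimes_{l=1}^t\rho^{-1/2}(A_{u\Gamma_l}-A_{u'\Gamma_l})^\top\in\R^{g^t}$
\State Let $\Pi$ project onto the top $h$ eigenvectors of $\Sigma=\nu^{-2}\sum_{e\in\mathcal P}T_eT_e^\top$
\State Delete from $\mathcal P$ every $e$ with $\|\Pi T_e\|^2>qKh$
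\EndFor
\State For each row $u$, let $\mathcal N_u=\{u':(u,u')\in\mathcal P\}$
\State For each target column $s$, let $\hat F_{us}$ be the average of $A_{u's}/\rho$ over $u'\in\mathcal N_u$, clipped to $[0,1]$; if $\#\mathcal N_u<\nu/(4K)$, let $\hat F_{us}=0$ instead
\State Exchange the two halves and repeat lines 2--10
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

Each theorem specifies which of the following conditions it uses.

\begin{assumption}\label{a:basic}
$m_0\le m\le n/2$ and $m\rho\ge2$, where $m_0$ is a sufficiently large constant.
\end{assumption}
\begin{assumption}\label{a:logn}
$m\ge\log n$.
\end{assumption}
\begin{assumption}\label{a:degree}
$m\rho\ge\log m$.
\end{assumption}

Assumption~\ref{a:basic} excludes degenerate sizes. Assumption~\ref{a:logn} is weaker than Assumption~1 of \citet{kumar2026}. It is used only for free procedures, whose choice of $S$ can itself convey about $m\log n$ bits. Assumption~\ref{a:degree} corresponds to their Assumption~4 and is used only to bound spectral norms. We make no assumption on the condition number or the smallest entry of $P$.

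\subsection{Error bound for \texttt{PoolSub}}

Consider a chain $\{0\}=\mathcal V_0\subset\dots\subset\mathcal V_\ell$ of finite-dimensional subspaces of $L^2(\Omega)$, with orthogonal projections $\Pi_l$. Suppose that $\delta_0\ge\dots\ge\delta_\ell$ satisfy
\begin{equation}\label{eq:scheme}
\|f(\cdot,y)-\Pi_lf(\cdot,y)\|_{L^\infty}\le\delta_l\qquad\text{for all }y\text{ and }l.
\end{equation}
The \emph{extrapolation cost} of $f$ is the following infimum over all such chains:
\[
\gamma_q(f)=\inf\Big\{\delta_\ell^2+\frac1q\sum_{l=1}^\ell\dim(\mathcal V_l)\,\delta_{l-1}^2\Big\}.
\]

\begin{theorem}\label{thm:transfer}
Let $f$ be any kernel, and let $I,J,I_0,J_0$ be chosen independently of $(\xi,A)$. If the denoiser has error at most $\varepsilon_0^2$ under $f$, then Algorithm~\ref{alg:pool} satisfies
\[
\E|\hat F_{IJ}-F_{IJ}|^2\le C\{\varepsilon_0^2+\gamma_q(f)+1/q\}
\]
for an absolute constant $C$. Moreover, $\gamma_q(f)\le d/q$ for $f\in\cL$, and $\gamma_q(f)\lesssim q^{-2\alpha/r}+\log(2q)/q$ for $f\in\cH$.
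\end{theorem}

\subsection{Minimax rates}

We begin with low-rank models. The rank may grow with $m$ and $n$.

\begin{theorem}\label{thm:rank}
Under Assumptions~\ref{a:basic} and~\ref{a:degree}, for every $d\ge1$,
\[
\Rf(\cL)\asymp\Ru(\cL)\asymp\Rp(\cL)\asymp\min\Big\{1,\frac d{m\rho}\Big\}.
\]
The lower bounds do not need Assumption~\ref{a:degree}.
\end{theorem}

For $d=1$, the proof uses a rank-one kernel with values in $[1/4,3/4]$, and it shows that the normalized loss exceeds $c/(m\rho)$ with probability tending to one as $n\to\infty$. The resulting matrices satisfy the sparsity and conditioning assumptions of \citet{kumar2026}. Hence \eqref{eq:kts} cannot be improved under their assumptions by any estimator or sampling technique.

The next theorem is our main result.

\begin{theorem}\label{thm:smooth}
Let $\alpha>0$ and $r\ge1$. Under Assumption~\ref{a:basic},
\begin{align}
\Ru(\cH)&\asymp m^{-2\alpha/r}+(nm\rho)^{-\alpha/(\alpha+r)}+\frac{\log(m\rho)}{m\rho},\label{eq:unif}\\
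\Rp(\cH)&\asymp (m^2\rho)^{-\alpha/(\alpha+r)}+\frac{\log(m\rho)}{m\rho}.\label{eq:pred}
\end{align}
If Assumption~\ref{a:logn} also holds, then $\Rf(\cH)\asymp\Ru(\cH)$.
\end{theorem}

\begin{remark}\textbf{The price of placing vertices separately.}
The three terms in \eqref{eq:unif} account for the gaps between anchors, for learning the kernel, and for locating each vertex. If $\alpha\ge r$, the last term dominates both rates, so predictive procedures lose only a constant factor. If $\alpha<r$, $\rho=1$ and $n\ge m^{r/\alpha}$, their error is of order $m^{-2\alpha/(\alpha+r)}$. The same edges then permit $m^{-\min(1,2\alpha/r)}$, up to a logarithm.
\end{remark}

\begin{remark}\textbf{The price of using anchors.}
Suppose instead that each pair is observed independently with probability $m/n$, which reveals a comparable number of entries. Setting the others to zero gives a network of sparsity $\rho m/n$. The least squares argument of Lemma~\ref{lem:denoise}, applied to all its pairs, yields \eqref{eq:unif} without the first term. Concentrating the observations on $m$ columns can therefore be costly when $\alpha<r/2$.
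\end{remark}

\subsection{Accuracy of computationally efficient procedures}

Tuning the embedding dimension does not allow \texttt{PredSub} to reach either rate.

\begin{theorem}\label{thm:spectral}
Under Assumptions~\ref{a:basic} and~\ref{a:degree}, there is $f\in\cH$ such that \texttt{PredSub} with uniform anchors satisfies
\[
R(\hat P,f)\gtrsim(m\rho)^{-2\alpha/(2\alpha+r)}
\]
for every embedding dimension $\hat d\le\operatorname{rank}(A_{SS})$ chosen as a function of $A_{SS}$.
\end{theorem}

In the last theorem we count arithmetic operations, and charge $\mathcal O(s^3)$ for the eigendecomposition of an $s\times s$ matrix.

\begin{theorem}\label{thm:fast}
For every $\epsilon\in(0,1]$ there is $C=C(\epsilon,\alpha,r,L)$ with the following property. Under Assumption~\ref{a:basic} and $n\ge m^C$, a uniform procedure built from Algorithms~\ref{alg:pool} and~\ref{alg:filter} satisfies
\[
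\sup_{f\in\cH}R(\hat P,f)\le C\Big(m^{-2\alpha/r}+\frac{m^\epsilon}{m\rho}\Big).
\]
It uses at most $nm^C$ operations to compute a factorized form of $\hat P$, from which any entry can be evaluated in $\mathcal O(m)$ operations.
\end{theorem}

\begin{remark}\textbf{Computational complexity.}
Let $\rho=1$, take $\epsilon$ small, and let $n\ge m^C$. The procedure then attains the exact minimax rate when $\alpha<r/2$. When $\alpha<r$, its worst-case risk is polynomially smaller than that of every predictive procedure, whatever the running time of the latter. For $m$ polylogarithmic in $n$, it runs in time $n\cdot\mathrm{polylog}(n)$. The exponent $C$ is large, however. These comparisons are at equal numbers of observed entries, not at equal running times.
\end{remark}

\section{Discussion}\label{sec:discussion}

For models of fixed rank, the Frobenius rate of \texttt{PredSub} is the best that anchor edges allow. For smooth kernels, the spectral fit loses a power of $m\rho$. When $\alpha<r$, learning the model from the anchor subgraph alone can lose a further power of $m$. Pooling the remaining vertices removes that loss, and for $m\ge\log n$ a better choice of anchors brings no additional gain in rate.

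Our results concern worst-case Frobenius risk with uniform latent positions and with known sparsity and smoothness or rank. They do not cover two-to-infinity loss or two-sample testing, and we have not evaluated the estimators numerically. We leave open whether the factor $m^\epsilon$ in Theorem~\ref{thm:fast} can be removed, and how large $n$ must be before a polynomial-time procedure can approach the minimax rate.

\clearpage
\appendix
\section{Appendix}

We first record two known results and prove four lemmas. The inequalities of Chernoff, Bernstein and Weyl and the Eckart--Young theorem are used in their usual forms.

\begin{result}[Spectral norm, \citealp{bandeira2016}]\label{res:norm}
Let $X$ be a symmetric $s\times s$ matrix, $s\ge2$. Suppose that its entries on and above the diagonal are independent and centered, with absolute value at most $1$ and variance at most $\rho$. Then $\E\|X\|^2\le C(s\rho+\log s)$ for an absolute constant $C$. By symmetric dilation, the same holds for an $s_1\times s_2$ matrix with independent entries of this kind, with $s=s_1+s_2$.
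\end{result}

\begin{result}[Metric entropy, \citealp{kolmogorov1959}]\label{res:entropy}
For $0<\eta\le1$, the class $\cH$ contains an $\eta$-net of itself in the supremum norm whose cardinality is at most $\exp(C\eta^{-2r/\alpha})$.
\end{result}

\begin{lemma}\label{lem:compare}
Let $p(x)=(c_uf(x,y_u))_u$ be a finite vector, where the $y_u$ are fixed and $\sum_uc_u^2\le2$. Let $E_N$ and $E_q$ denote averages over two independent uniform samples from $\Omega$, of sizes $N\ge q$. Define
\[
\Delta=\sup_{\|G\|\le1}\big\{E_N\|Gp\|^2-16E_q\|Gp\|^2\big\},
\]
where $G$ may have any number of rows. Then $\E\Delta\le C\gamma_q(f)$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Fix a chain satisfying \eqref{eq:scheme}, and apply its projections coordinatewise. Put $\bar p=\Pi_\ell p$ and $z_l=\bar p-\Pi_lp$. Then $z_0=\bar p$ and $z_\ell=0$, and almost everywhere
\[
\|p-\bar p\|^2\le2\delta_\ell^2,\qquad \|z_{l-1}+z_l\|^2\le32\delta_{l-1}^2 .
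\]
Let $(\phi_{la})_a$ be an orthonormal basis of $\mathcal V_l\cap\mathcal V_{l-1}^\perp$. Write $z_{l-1}-z_l=\sum_a\phi_{la}v_{la}$ with constant vectors $v_{la}$. Summing $\|Gz_{l-1}\|^2-\|Gz_l\|^2$ over $l$ gives
\begin{equation}\label{eq:telescope}
\|G\bar p(x)\|^2=\sum_{l,a}\big\langle Gv_{la},\,G\psi_{la}(x)\big\rangle,\qquad \psi_{la}=\phi_{la}\,(z_{l-1}+z_l).
\end{equation}
For $s\in\{N,q\}$, let $Y_s^2=\sum_{l,a}\|E_s\psi_{la}-\int\psi_{la}\|^2$. This does not depend on $G$. Since $\int\phi_{la}^2=1$,
\[
\E Y_s^2\le\frac{32}q\sum_{l=1}^\ell\dim(\mathcal V_l)\,\delta_{l-1}^2 .
\]
By orthonormality, $\beta^2:=\int\|G\bar p\|^2=\sum_{l,a}\|Gv_{la}\|^2$. Hence \eqref{eq:telescope} and the Cauchy--Schwarz inequality give, for all $\|G\|\le1$,
\[
\big|E_s\|G\bar p\|^2-\beta^2\big|\le\beta Y_s\le(\beta^2+Y_s^2)/2 .
\]
Using this for both samples yields $E_N\|G\bar p\|^2\le3E_q\|G\bar p\|^2+\frac32Y_q^2+\frac12Y_N^2$. We replace $\bar p$ by $p$ on both sides, using $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$, and obtain
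\[
E_N\|Gp\|^2\le12E_q\|Gp\|^2+28\delta_\ell^2+3Y_q^2+Y_N^2 .
\]
Take the supremum over $G$, the expectation, and then the infimum over chains.
\end{proof}

\begin{lemma}\label{lem:denoise}
Let Assumption~\ref{a:basic} hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{a:degree} and for $N=q$, some denoiser has error $\lesssim d/(m\rho)$ throughout $\cL$.
\item[(ii)] For every $N\ge q$, some denoiser has error $\lesssim(Nq\rho)^{-\alpha/(\alpha+r)}+\log(m\rho)/(m\rho)$ throughout $\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both arguments are standard. Condition on $\xi$, restrict all matrices to the block, and put $Z=A/\rho-F$.

(i) Let $\hat F$ be a best approximation to $A/\rho$ of rank at most $d$. Then $\hat F-F$ has rank at most $2d$ and spectral norm at most $2\|Z\|$, so $\|\hat F-F\|_F^2\le8d\|Z\|^2$. Apply Result~\ref{res:norm} and divide by $2q^2$. Clipping to $[0,1]$ cannot increase the error.

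(ii) Let $\hat F$ minimize $\|A/\rho-G\|_F$ over a finite set $\mathcal M$ of matrices with entries in $[0,1]$. A $\mathrm{Bernoulli}(\pi)$ variable $B$ satisfies $\E e^{u(B-\pi)}\le e^{\pi u^2}$ for $|u|\le1$. Consequently, for each $G\in\mathcal M$,
\[
\E\exp\Big\{\frac\rho4\Big(\langle Z,G-F\rangle-\frac14\|G-F\|_F^2\Big)\Big\}\le1 .
\]
The maximum over $\mathcal M$ of the expression in parentheses therefore has expectation at most $4\rho^{-1}\log\#\mathcal M$. For any fixed $G_0\in\mathcal M$, the definition of $\hat F$ gives
\[
\|\hat F-F\|_F^2\le\|G_0-F\|_F^2+2\langle Z,\hat F-F\rangle-2\langle Z,G_0-F\rangle .
\]
It follows that $\E\|\hat F-F\|_F^2\le2\|G_0-F\|_F^2+16\rho^{-1}\log\#\mathcal M$.

Now let $\mathcal M$ consist of the matrices $(f'(x_u,y_s))_{u,s}$. Here $f'$ ranges over the net of Result~\ref{res:entropy}, and each $x_u$ and $y_s$ ranges over a grid of mesh $\eta^{1/\min(\alpha,1)}$. Some $G_0\in\mathcal M$ is entrywise within $C\eta$ of $F$, and $\log\#\mathcal M\lesssim\eta^{-2r/\alpha}+N\log(2/\eta)$. The error is thus at most a constant times
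\[
\eta^2+\frac{\eta^{-2r/\alpha}}{Nq\rho}+\frac{\log(2/\eta)}{q\rho}.
\]
Choose $\eta^2=\max\{(Nq\rho)^{-\alpha/(\alpha+r)},(m\rho)^{-1}\}$, which is at most $1$ by Assumption~\ref{a:basic}.
\end{proof}

The next lemma gives exponentially small success probabilities. This allows a union bound over all possible sets of anchors.

\begin{lemma}\label{lem:lower}
Let $\theta_1,\dots,\theta_M$ be independent and uniform on $B\ge2$ symbols. Let $F=F^\theta$ be symmetric, with all entries within $\delta\le1/4$ of $1/2$. Suppose that there are disjoint sets of unordered vertex pairs $\mathcal E_1,\dots,\mathcal E_M$, called blocks, such that the restriction of $F$ to $\mathcal E_l$ depends only on $\theta_l$. Suppose also that different symbols give restrictions at squared Euclidean distance at least $4\tau$. Say that a matrix $G$ \emph{succeeds} if $\sum_{i<j}(G_{ij}-F_{ij})^2<M\tau/4$.
\begin{enumerate}
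\item[(i)] A fixed matrix succeeds with probability at most $B^{-M/8}$.
\item[(ii)] For every $a>0$ there is $c_a>0$ such that the following holds. Suppose that $M\ge an$ and $nm\rho\delta^2\le c_aM\log B$, and let $A$ be drawn from $\rho F$. Then, for every free procedure, $\hat P/\rho$ succeeds with probability at most $B^{-M/32}$. In particular, its risk averaged over $\theta$ is at least $cM\tau/n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $X$ count the blocks on which the squared distance between $G$ and $F$ is less than $\tau$. On each block at most one symbol has this property, so $\E B^X\le(2-1/B)^M\le B^{5M/8}$. Success forces $X\ge3M/4$. Markov's inequality gives the claim.

(ii) Condition on the internal randomness of the procedure. First consider an estimator that reads a fixed set of at most $s$ pairs. Let $\mathbb Q$ be the law under which these entries are independent $\mathrm{Bernoulli}(\rho/2)$ variables, independent of $\theta$. For each $\theta$, the likelihood ratio with respect to $\mathbb Q$ has second moment
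\[
\prod_{\{i,j\}}\Big(1+\frac{\rho^2(F_{ij}-1/2)^2}{(\rho/2)(1-\rho/2)}\Big)\le e^{4s\rho\delta^2}.
\]
By (i) and the Cauchy--Schwarz inequality, the estimator succeeds with probability at most $e^{2s\rho\delta^2}B^{-M/16}$.

Choose $\zeta\in(0,1)$ with $(e/\zeta)^\zeta\le2^{a/64}$, and put $c_a=\zeta/128$. If $m\le\zeta n$, there are at most $(e/\zeta)^{\zeta n}\le B^{M/64}$ possible sets $S$. Each defines an estimator that reads at most $nm$ fixed pairs, and the procedure succeeds only if one of these does. If $m>\zeta n$, regard the whole procedure as one estimator that reads at most $n^2\le nm/\zeta$ pairs. In either case $e^{2s\rho\delta^2}\le B^{M/64}$, and the success probability is at most $B^{-M/32}$.
\end{proof}

\begin{lemma}\label{lem:filter}
Let Assumption~\ref{a:basic} hold and let $q^{4t+1}\le\nu\le2q^{4t+1}$. For all sufficiently large $q$, Algorithm~\ref{alg:filter} has error at most $Cq^\epsilon/(q\rho)$ throughout $\cH$. Here and in the proof, constants may also depend on $\epsilon$.
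\end{lemma}

\begin{proof}
It suffices to treat one target half. For large $q$ we have $K\le q^b$, $h<g^t$ and $1/\rho\le3q$.

\emph{Step 1: a good event.} Let $\bar\xi_u$ be the center of the cube containing $\xi_u$. The \emph{type} of a pair $e=(u,u')$ is $(\bar\xi_u,\bar\xi_{u'})$, so there are $K^2$ types. Call $e$ \emph{close} if $\bar\xi_u=\bar\xi_{u'}$. Put $\omega=q^{1/k}$ and, for a set $\Gamma$ of columns, define
\begin{gather*}
D_e=q\rho\int\{f(\bar\xi_u,y)-f(\bar\xi_{u'},y)\}^2dy,\qquad
v_{e\Gamma}=\sqrt\rho\,\big(f(\bar\xi_u,\xi_s)-f(\bar\xi_{u'},\xi_s)\big)_{s\in\Gamma},\\
w_{e\Gamma}=\rho^{-1/2}(A_{u\Gamma}-A_{u'\Gamma})^\top-v_{e\Gamma}.
\end{gather*}
Both $D_e$ and $v_{e\Gamma}$ depend on $e$ only through its type. Given $\xi$, the vector $w_{e\Gamma}$ has covariance at most $2\,\Id$, and its mean has squared norm at most $4/q\le1$. Hence
\begin{equation}\label{eq:noise}
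\E[w_{e\Gamma}w_{e\Gamma}^\top\mid\xi]\preceq3\,\Id .
\end{equation}
With probability $1-\mathcal O(1/q)$, the following statements hold for all pairs $e$.
\begin{enumerate}
\item[(a)] $\|v_{e\Gamma}\|^2\le2D_e+\omega$ for every training group $\Gamma$ and for the target half.
\item[(b)] If $D_e\ge\omega$, then $\|v_{e\Gamma}\|^2\ge cD_e$ and $\langle v_{e\Gamma},w_{e\Gamma}\rangle\ge-\|v_{e\Gamma}\|^2/2$ for every training group.
\item[(c)] Every cube contains at least $\nu/(2K)+1$ rows.
\end{enumerate}
Indeed, $\|v_{e\Gamma}\|^2$ is, for a fixed type, a sum of independent $[0,1]$ variables with total mean between $cD_e$ and $D_e$. Chernoff's inequality gives (a), the first part of (b), and (c). For the second part of (b), condition on $\xi$. The mean of $\langle v_{e\Gamma},w_{e\Gamma}\rangle$ has absolute value at most $\|v_{e\Gamma}\|\le\|v_{e\Gamma}\|^2/4$. Its centered part is a sum of independent terms bounded by $1$, with total variance at most $2\|v_{e\Gamma}\|^2$, so Bernstein's inequality applies. Each individual failure has probability at most $e^{-c\omega}$, and the number of events is polynomial in $q$.

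In a given round, let $\E'$ denote expectation given $\xi$ and the edges used in earlier rounds. Let $\Sigma_0=\nu^{-2}\sum_{e\text{ close}}T_eT_e^\top$. We have $\|T_e\|^2\le(g/\rho)^t\le q^{2t}$. Tensors of disjoint pairs are conditionally independent, and at most $4\nu^3$ ordered pairs $(e,e')$ share a row. Therefore
\[
\E'\|\Sigma-\E'\Sigma\|_F^2\le4q^{4t}/\nu\le4/q,
\]
and the same holds for $\Sigma_0$. With probability $1-\mathcal O(1/q)$ we thus also have:
\begin{enumerate}
\item[(d)] $\|\Sigma-\E'\Sigma\|\le1$ and $\|\Sigma_0-\E'\Sigma_0\|\le1$ in every round.
\end{enumerate}
We work on the event that (a)--(d) hold. It does not involve the edges in the target half.

\emph{Step 2: few close pairs are deleted.} A close pair has $v_{e\Gamma}=0$. The groups are independent given $\xi$, so \eqref{eq:noise} and (d) give $\|\Sigma_0\|\le3^t+1$. Hence
\[
\nu^{-2}\sum_{e\text{ close}}\|\Pi T_e\|^2=\tr(\Pi\Sigma_0)\le Ch .
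\]
At most $C\nu^2/(qK)$ close pairs are therefore deleted over all rounds. By (c), a row with $\#\mathcal N_u<\nu/(4K)$ has lost at least $\nu/(4K)$ close partners. So there are at most $C\nu/q$ such rows.

\emph{Step 3: the surviving pairs are similar.} Let $\mu=\nu^{-2}\sum_{e\in\mathcal P}(D_e+\omega)^t$ at the start of a round, and let $\mu'$ be its value at the end. Expand $T_e=\sum_{U\subset\{1,\dots,t\}}T_{eU}$, where $T_{eU}$ has the factor $w_{e\Gamma_l}$ for $l\in U$ and the factor $v_{e\Gamma_l}$ otherwise. Since $T_eT_e^\top\preceq2^t\sum_UT_{eU}T_{eU}^\top$, \eqref{eq:noise} gives
\[
\E'\Sigma\preceq\frac{6^t}{\nu^2}\sum_{e\in\mathcal P}\sum_U\bigotimes_{l=1}^tQ_{eUl},\qquad
Q_{eUl}=\begin{cases}\Id,&l\in U,\\ v_{e\Gamma_l}v_{e\Gamma_l}^\top,&l\notin U.\end{cases}
\]
A term with $\#U<k$ has rank at most $q^k$ and depends only on $U$ and the type of $e$. The sum of these terms therefore has rank at most $2^tK^2q^k=h$. By (a), every other term has norm at most $C(D_e+\omega)^{t-k}$. Weyl's inequality, H\"older's inequality and (d) now yield
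\begin{equation}\label{eq:tail}
\sigma_{h+1}(\Sigma)\le C\mu^{1-1/k}+1 .
\end{equation}

Consider a pair $e$ with $D_e\ge\omega$ that survives the round. The unit vector $y_e=\bigotimes_l(v_{e\Gamma_l}/\|v_{e\Gamma_l}\|)$ depends only on its type. By (b) and the deletion rule,
\[
c(D_e+\omega)^t\le\langle y_e,T_e\rangle^2\le2qKh+2\langle y_e,(\Id-\Pi)T_e\rangle^2 .
\]
For any unit vector $y$, we have $\nu^{-2}\sum_{e\in\mathcal P}\langle y,(\Id-\Pi)T_e\rangle^2\le\sigma_{h+1}(\Sigma)$. Apply this once for each type. Pairs with $D_e<\omega$ contribute at most $(2\omega)^t=2^tq^k$ to $\mu'$. Also $qKh\le Cq^{2k}$, because $k\ge4b$. With \eqref{eq:tail}, we conclude that
\[
\mu'\le C\big(q^{2k}+q^{2b}\mu^{1-1/k}\big).
\]
Thus a bound $\mu=\mathcal O(q^x)$ with $x\ge3bk$ implies $\mu'=\mathcal O(q^{x-1})$. Initially $\mu\le(2q)^t$, and $\mu$ never increases. After $t$ rounds, therefore, $\mu\le Cq^{3bk}$.

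\emph{Step 4: averaging.} Let $u$ be a row with $\#\mathcal N_u\ge\nu/(4K)$. Given $\xi$, the target edges are independent of $\mathcal N_u$. The unclipped average thus has conditional variance at most $4K/(\nu\rho)\le C/q$. By Jensen's inequality, the choice of cubes and (a), its squared bias averaged over the target columns is at most
\[
\frac{C}{q\rho}\cdot\frac1{\#\mathcal N_u}\sum_{u'\in\mathcal N_u}(D_{(u,u')}+\omega).
\]
Sum over these rows and divide by $\nu$. By H\"older's inequality, the result is at most
\[
\frac{C(4K\mu)^{1/t}}{q\rho}\le\frac{Cq^{4b/k}}{q\rho}\le\frac{Cq^\epsilon}{q\rho}.
\]
All entries of $\hat F$ and $F$ lie in $[0,1]$, so the remaining rows and the exceptional event add $\mathcal O(1/q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}

Every $W\in\mathcal W$ satisfies $|WM|\le4|M|$ for each matrix $M$ with $q$ rows.

\emph{Good weights exist.} Condition on $\xi_{J_0}$. Apply Lemma~\ref{lem:compare} to $p(x)=q^{-1/2}(f(x,\xi_s))_{s\in J_0}$ with the samples $\xi_I$ and $\xi_{I_0}$, and call the supremum $\Delta_1$. Put $X=F_{IJ_0}/\sqrt{Nq}$ and $Y=F_{I_0J_0}/q$. Let $Q$ be the positive part of $X^\top X-16Y^\top Y$. Taking $G$ to be the projection onto the range of $Q$ shows that $\tr Q\le\Delta_1$.

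We use the factorization argument of \citet{douglas1966}. Since $\|Xv\|^2\le\|4Yv\|^2+\|Q^{1/2}v\|^2$ for all $v$, the map $(4Yv,Q^{1/2}v)\mapsto Xv$ is a well-defined linear contraction. Extending it by zero on the orthogonal complement of its domain gives $X=4G_1Y+G_2Q^{1/2}$ with $\|G_1\|,\|G_2\|\le1$. Hence $W^*=4\sqrt{N/q}\,G_1$ lies in $\mathcal W$, and
\begin{equation}\label{eq:exist}
|F_{IJ_0}-W^*F_{I_0J_0}|^2=\|G_2Q^{1/2}\|_F^2\le\Delta_1 .
\end{equation}

\emph{All feasible weights transfer.} Now condition on $\xi_{I\cup I_0}$. Apply Lemma~\ref{lem:compare} to
\[
p(x)=\Big(N^{-1/2}(f(x,\xi_u))_{u\in I},\ q^{-1/2}(f(x,\xi_u))_{u\in I_0}\Big)
\]
with the samples $\xi_J$ and $\xi_{J_0}$, and call the supremum $\Delta_2$. For $W\in\mathcal W$, the matrix $[\,\Id\mid-\sqrt{q/N}\,W\,]$ has squared norm at most $17$. By the symmetry of $f$, simultaneously for all $W\in\mathcal W$,
\begin{equation}\label{eq:general}
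|F_{IJ}-WF_{I_0J}|^2\le16|F_{IJ_0}-WF_{I_0J_0}|^2+17\Delta_2 .
\end{equation}

\emph{Conclusion.} Put $\varepsilon_1=|\hat F_{IJ_0}-F_{IJ_0}|+4|\hat F_{I_0J_0}-F_{I_0J_0}|$. Comparing $\hat W$ with $W^*$ and using \eqref{eq:exist} gives
\[
|F_{IJ_0}-\hat WF_{I_0J_0}|\le\sqrt{\Delta_1}+2\varepsilon_1+q^{-1/2}.
\]
Together with \eqref{eq:general}, this yields
\[
|\hat F_{IJ}-F_{IJ}|\le4|\hat F_{I_0J}-F_{I_0J}|+4\big(\sqrt{\Delta_1}+2\varepsilon_1+q^{-1/2}\big)+\sqrt{17\Delta_2}.
\]
All rows have the same expected denoising error, so each of the three denoised blocks has mean squared error at most $\varepsilon_0^2$. Squaring and taking expectations proves the inequality.

For $f\in\cL$, take $\ell=1$, $\mathcal V_1=\operatorname{span}(u_1,\dots,u_d)$, $\delta_0=1$ and $\delta_1=0$. For $f\in\cH$ and $l\ge1$, let $\mathcal V_l$ consist of the functions that are polynomials of degree at most $\underline\alpha$ on each dyadic cube of side $2^{-l}$. Then $\dim\mathcal V_l\lesssim2^{lr}$. By scaling, the norm of $\Pi_l$ on $L^\infty$ does not depend on $l$, so Taylor's theorem allows $\delta_l=C2^{-l\alpha}$. Choosing $2^{\ell r}\asymp q$ gives
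\[
\gamma_q(f)\lesssim q^{-2\alpha/r}+\frac1q\sum_{l=1}^\ell2^{l(r-2\alpha)}\lesssim q^{-2\alpha/r}+\frac{\log(2q)}q .
\]

\subsection{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

\emph{Upper bound.} To estimate $P_{ij}$, choose disjoint sets $I_0,J_0\subset S\setminus\{i,j\}$, $I\ni i$ and $J\ni j$, without looking at $A$. Order $I$ and $J$ uniformly at random, run Algorithm~\ref{alg:pool}, and report $\rho\hat F_{ij}$. By exchangeability,
\begin{equation}\label{eq:entry}
\E(\hat F_{ij}-F_{ij})^2=\E|\hat F_{IJ}-F_{IJ}|^2 .
\end{equation}
We may take $N=\lfloor n/4\rfloor$. Alternatively, we may take $N=q$ and choose all four sets inside $S\cup\{i,j\}$, which gives a predictive procedure. With the second choice, Theorem~\ref{thm:transfer} and Lemma~\ref{lem:denoise}(i) give risk $\lesssim d/(m\rho)$. The zero estimator has risk at most $1$.

\emph{An occupancy bound.} Suppose that $s$ independent points are given, along with $K$ disjoint sets of probability $\pi$ each, where $s\pi\ge16$. Call a set \emph{full} if it contains at least $s\pi/2$ of the points. By Chebyshev's inequality, a set fails to be full with probability at most $1/4$. By Markov's inequality,
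\begin{equation}\label{eq:full}
\text{at least $K/2$ sets are full with probability at least $1/2$.}
\end{equation}

\emph{Lower bound.} Call the first $\lfloor n/2\rfloor$ vertices \emph{left} and the others \emph{right}. For $d\ge2$, put $K=\min\{\lfloor d/2\rfloor,\lceil m\rho/32\rceil\}$ and $\delta^2=cK/(m\rho)$, with $c$ small. Then $\delta^2\asymp\min\{1,d/(m\rho)\}$. Partition $\Omega$ into $K2^K$ sets of equal measure. This assigns to a uniform point $x$ a uniform class $a(x)\in\{1,\dots,K\}$ and an independent uniform sign vector $u(x)\in\{\pm1\}^K$. The kernel
\[
f(x,y)=\Big(\frac14+\frac\delta2u_{a(y)}(x)\Big)+\Big(\frac14+\frac\delta2u_{a(x)}(y)\Big)
\]
has rank at most $2K\le d$. By \eqref{eq:full}, with probability at least $1/2$, half the classes are full with respect to the right vertices. Each full class contains at least $n/(4K)$ of them.

Condition on all classes and on all signs except $u_a(\xi_i)$ with $i$ left and $a$ full. For each remaining sign, take the block of pairs joining $i$ to the right vertices of class $a$. Flipping the sign changes each entry of its block by $\delta$. Lemma~\ref{lem:lower}(ii) applies with $B=2$, $M\ge nK/6$ and $\tau=\delta^2n/(16K)$. The risk is therefore at least $c\delta^2$.

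For $d=1$, take $K=1$ and $f(x,y)=\frac12(1+\delta u(x)/2)(1+\delta u(y)/2)$. Flipping a sign changes each entry of its block by at least $\delta/3$, and the same argument applies with $\tau$ divided by $9$. The single class is always full, so the success probability is at most $2^{-\lfloor n/2\rfloor/32}$.

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

\emph{Upper bounds.} Combine \eqref{eq:entry}, Theorem~\ref{thm:transfer} and Lemma~\ref{lem:denoise}(ii). Note that $(\log m)/m\lesssim\log(m\rho)/(m\rho)$, since $2\le m\rho\le m$. Taking $N=\lfloor n/4\rfloor$ gives \eqref{eq:unif}. The predictive choice $N=q$ gives \eqref{eq:pred}, because $m^{-2\alpha/r}\le(m^2\rho)^{-\alpha/(\alpha+r)}$.

\emph{A family of kernels.} Given $K$, choose $K$ cubes from the grid of side $1/\lceil K^{1/r}\rceil$. The \emph{core} of a cube is the concentric cube of half its side. Each core has measure $\kappa/K$ for some $\kappa\in[4^{-r},1]$. Let $\varphi_a:\Omega\to[0,1]$ be a rescaled translate of one fixed smooth function, equal to $1$ on the $a$th core and supported in the interior of the $a$th cube. For a symmetric $K\times K$ sign matrix $H$, set
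\begin{equation}\label{eq:family}
f_H(x,y)=\frac12+\delta\sum_{a,a'}H_{aa'}\varphi_a(x)\varphi_{a'}(y).
\end{equation}
The summands have disjoint supports. By scaling, there is $c_0\in(0,1/4]$ such that $f_H\in\cH$ whenever $\delta\le c_0K^{-\alpha/r}$. We prove the three terms of \eqref{eq:unif} separately, using different values of $K$.

\emph{Locating the vertices.} Let $K$ be the largest power of two not exceeding $\max\{2,(m\rho)^{\min(1,r/(4\alpha))}\}$. Then $K\le n$, $\log K\asymp\log(m\rho)$ and $K^{2\alpha/r}\lesssim\sqrt{m\rho}$. Thus $\delta^2=c\log K/(m\rho)$ is admissible for small $c$. Let $H$ be the Sylvester--Hadamard matrix. It is symmetric, and any two of its rows differ in $K/2$ places.

By Chernoff's inequality and a union bound, both of the following hold with probability at least $1/2$. At least $\kappa n/5$ left vertices lie in cores. For any two rows of $H$, at least $\kappa n/8$ right vertices lie in cores at which those rows differ. Condition on the set of left vertices lying in cores and on the positions of all other vertices. The core indices of the former are independent and uniform, and they determine $F$. For each such vertex, take the block of pairs joining it to the right vertices. Lemma~\ref{lem:lower}(ii), with $B=K$, $M\ge\kappa n/5$ and $\tau=\delta^2\kappa n/8$, gives
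\begin{equation}\label{eq:lb1}
\Rf(\cH)\gtrsim\frac{\log(m\rho)}{m\rho}.
\end{equation}

\emph{Learning the kernel.} We claim that
\begin{equation}\label{eq:lb2}
\Rf(\cH)\gtrsim(nm\rho)^{-\alpha/(\alpha+r)}.
\end{equation}
Let $K=\lceil(nm\rho)^{r/(2\alpha+2r)}\rceil$. If $K^2<n$, the right side is at most $K^2/(nm\rho)<1/(m\rho)$, and \eqref{eq:lb1} suffices.

Otherwise, let $\delta^2=cK^{-2\alpha/r}$, so that $nm\rho\delta^2\le cK^2$. Draw the entries of $H$ on and above the diagonal as independent uniform signs. Since $K\le n^{r/(\alpha+r)}+1$, we have $\kappa n/K\ge16$ when $m_0$ is large. By \eqref{eq:full}, applied to all $n$ vertices, half the cores are full with probability at least $1/2$. Condition on such a $\xi$ and on all signs except those between distinct full cores. Each pair of full cores defines a block. Lemma~\ref{lem:lower}(ii) applies with
\begin{equation}\label{eq:tau}
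B=2,\qquad M\ge K^2/16\ge n/16,\qquad\tau=\delta^2\Big(\frac{\kappa n}{2K}\Big)^2 .
\end{equation}
The average risk is at least $c\delta^2$, which proves \eqref{eq:lb2}.

\emph{Gaps between anchors.} Let $K=20m$ and $\delta=c_0K^{-\alpha/r}$. If $\kappa n/K<16$, then $n\lesssim m$, and \eqref{eq:lb2} already gives the lower bound $cm^{-2\alpha/r}$. Otherwise, draw $H$ as in the previous step. Condition on the internal randomness of the procedure and on a $\xi$ with at least $10m$ full cores.

Fix a set $T$ of $m$ vertices. We can choose $9m$ cubes that have full cores and contain no vertex of $T$. By \eqref{eq:family}, the $M=\binom{9m}2\ge36m^2$ signs between these cubes are independent of the remaining signs and the columns of $A$ indexed by $T$. Apply Lemma~\ref{lem:lower}(i), with $\tau$ as in \eqref{eq:tau}, conditionally on those signs and columns. The estimate of $F$ computed from $T$ has total squared error below $9m^2\tau$ with probability at most $2^{-M/8}\le e^{-3m^2}$. Since $9m^2\tau\asymp n^2m^{-2\alpha/r}$, this proves $\Ru(\cH)\gtrsim m^{-2\alpha/r}$.

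Under Assumption~\ref{a:logn}, there are at most $n^m\le e^{m^2}$ sets $T$. A union bound gives the same conclusion for $\Rf(\cH)$.

\emph{Predictive procedures.} Take a predictive procedure with risk $R(\hat P,f)$. At least one fifth of all pairs avoid $S$. Choose $S$ uniformly, and then a uniform pair outside it, and use the corresponding rule of the procedure. This is a randomized rule for estimating one edge probability in a network of $m+2$ vertices from its other entries. Its mean squared error is at most $5\rho^2R(\hat P,f)$ for every $f$.

Now consider a network with $n'=2m+4$ vertices and $m'=m+2$ uniform anchors. Every pair is disjoint from at least $m$ anchors, so the rule can be applied to every pair. This gives a uniform procedure for $(n',m')$ with risk at most $5R(\hat P,f)$. The bounds \eqref{eq:lb1} and \eqref{eq:lb2} for $(n',m')$ prove the lower bound in \eqref{eq:pred}.

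\subsection{Proof of Theorem~\ref{thm:spectral}}

Let $K$ be the smallest power of two that is at least $\max\{4,(m\rho)^{r/(2\alpha+r)}\}$. Use \eqref{eq:family} with the Sylvester--Hadamard matrix and $\delta=c_0K^{-\alpha/r}$. Then $\delta^2\le K/(m\rho)$ and $\delta^2\asymp(m\rho)^{-2\alpha/(2\alpha+r)}$.

Fix $S$ and distinct $i,j\notin S$. By Result~\ref{res:norm} and Assumption~\ref{a:degree}, we have $\|A_{SS}-P_{SS}\|\le C\sqrt{m\rho}$ with probability at least $1/2$. (The diagonal of $P_{SS}$ contributes at most $\rho$.) Condition on a value of $(\xi_S,A_{SS})$ in this event, and write $Q=U\Lambda^{-1}U^\top$ in \eqref{eq:predsub}.

Suppose that $\hat d\le K/2$. As a function of $(\xi_i,\xi_j)$, the conditional mean of $\hat P_{ij}/\rho-1/2$ has rank at most $K/2+1$. The integral operator of $f_H-1/2$ has $K$ singular values equal to $\delta\sqrt K\|\varphi_1\|_{L^2}^2\ge\delta\kappa/\sqrt K$. By the Eckart--Young theorem, the squared bias of $\hat P_{ij}/\rho$, averaged over $(\xi_i,\xi_j)$, is at least $\delta^2\kappa^2/4$.

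Suppose instead that $\hat d>K/2$. Subtracting the constant $\rho/2$ from $P_{SS}$ leaves a matrix of Frobenius norm at most $m\rho\delta$. Hence, for $l>K/4$,
\[
\sigma_l(A_{SS})\le C\sqrt{m\rho}+\frac{m\rho\delta}{\sqrt{l-1}}\lesssim\sqrt{m\rho}.
\]
It follows that $\|Q\|_F^2\gtrsim K/(m\rho)\ge\delta^2$. Given also $(\xi_i,\xi_j)$, the entries of $A_{iS}$ and $A_{jS}$ are independent, with variances at least $\rho/16$. The term $(A_{iS}-P_{iS})Q(A_{jS}-P_{jS})^\top$ is uncorrelated with the remaining terms of \eqref{eq:predsub}. So $\hat P_{ij}/\rho$ has conditional variance at least $\|Q\|_F^2/256\gtrsim\delta^2$.

In both cases the conditional mean squared error of $\hat P_{ij}/\rho$ is at least $c\delta^2$. At least one fifth of all pairs avoid $S$, and the theorem follows.

\subsection{Proof of Theorem~\ref{thm:fast}}

If $m$ is below a constant depending on $(\epsilon,\alpha,r,L)$, the zero estimator suffices. Otherwise, put $N=q^{4t+1}$ and take $C$ so large that $n\ge mN$. Fix disjoint $I_0,J_0\subset S$ of size $q$. Divide the vertices outside $S$, in increasing order, into batches of size $N$, leaving fewer than $N$ unassigned.

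For each batch $I$, apply Algorithm~\ref{alg:filter} to $A_{I\cup I_0,J_0}$ and compute the weight matrix $\hat W_I$ of Algorithm~\ref{alg:pool}. Apply Algorithm~\ref{alg:filter} also to $A_{I\cup J_0,I_0}$, to obtain $\hat F_{I_0I}$. For a batch $I$ preceding a batch $J$, set $\hat P_{IJ}=\rho\hat W_I\hat F_{I_0J}$. Estimate all other pairs by zero. These other pairs form a fraction $\mathcal O((N+m)/n)=\mathcal O(1/m)$ of all pairs. Theorem~\ref{thm:transfer} and Lemma~\ref{lem:filter}, with $\nu=N+q$, now give the risk bound.

Algorithm~\ref{alg:filter} performs a bounded number of rounds, on at most $\nu^2$ tensors of dimension at most $q^t$. Its cost is therefore polynomial in $m$. In the variable $\sqrt{q/N}\,W$, the objective in Algorithm~\ref{alg:pool} is convex with a $2$-Lipschitz gradient, and the feasible set has Frobenius diameter at most $8\sqrt q$. Projected gradient descent thus reaches accuracy $1/q$ in $\mathcal O(q^2)$ steps, each requiring one singular value decomposition. There are at most $n$ batches, so the total cost is at most $nm^C$ after enlarging $C$. Each entry of $\hat P$ is either zero or an inner product of two stored vectors of length $q$.

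\end{document}
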